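# Redundancy Limits for Data Compression Via Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kieffer, Flajolet, and Yang compress a binary string of length $n=2^k$, with distinct halves, by encoding its reduced ordered binary decision diagram (ROBDD). They bound the maximal pointwise redundancy/sample against $s$-state sources by $(16+4\log_2s+o(1))/\log_2n$. We show that the best constant for their codeword lengths is $10+2\log_2s$. We then consider all prefix codes whose codeword lengths, like theirs, depend only on the in-degree profile of the diagram. The best constant attainable by such codes lies between $2\log_2s$ and $2\log_2s+6/\sqrt s$. For memoryless sources, we determine the optimal redundancy/sample of such codes up to a constant factor at every large length $n=2^k$. Its order oscillates between $(\log n)^{-1}$ and $(\log n)^{-5/4}$.

## 1 Introduction

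Let $n=2^k$, and let $S_n$ be the set of binary strings of length $n$ whose two halves differ. We write $\log$ for $\log_2$. For a code $\psi$ on $S_n$ and a source $\mu$, put
$$\rho_n(\psi,\mu)=\max_{x\in S_n}\{|\psi(x)|+\log\mu(x)\}.$$
Let $\rho_n(\psi,s)$ be the supremum of this quantity over binary $s$-state sources, with $s$ fixed. Kieffer, Flajolet, and Yang [6] constructed a code $\sigma$ which transmits the ROBDD [2] whose truth table is $x$. They proved that
$$\rho_n(\sigma,s)\le(16+4\log s+o(1))\,n/\log n .$$

We ask how far this bound can be lowered, by better analysis or by better encoding of the diagram. The second question requires a restriction, because the diagram determines $x$ and unrestricted codes attain redundancy $O(\log n)$. The code $\sigma$ describes the edges entering each level through the frequencies of their endpoints. We study all prefix codes whose lengths depend only on such frequencies, and call them *degree codes* (Section 3). Let $R_n(s)$ be the minimum of $\rho_n(\psi,s)$ over degree codes.

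The answers involve three integers determined by $n$:

- $\ell$ is the largest power of two for which $\ell2^\ell\le n$.
- $u\in\{0,\dots,\ell\}$ is defined by $n=\ell2^{\ell+u}$.
- $t=\ell+1-u$.

Thus $u$ and $t$ are the distances from $k$ to the neighboring integers of the form $2^j+j$. As $u$ runs through its range, $n/\ell$ moves from about $n/\log n$ to about $2n/\log n$. We prove the following.

- When $u,t\to\infty$, we have $\rho_n(\sigma,s)=(5+\log s+o(1))\,n/\ell$. The best constant valid for all large $n$ is $10+2\log s$ (Theorem 1).
- When $u,t\to\infty$, the ratio of $R_n(s)$ to $n/\ell$ lies between $\log s-o(1)$ and $\log s+3/\sqrt s+o(1)$ (Theorem 2).
- For memoryless sources and all large $n=2^k$ (Theorem 3),
$$R_n(1)=\Theta\Big(\frac n{\log n}\big[t^{-1/4}+(u+1)2^{-u}\big]\Big).$$
In particular, $R_n(1)=\Theta(n/(\log n)^{5/4})$ when $u$ and $t$ are both of order $\ell$.

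A single enumerative code attains the upper bounds on $R_n(s)$. We make no claim about its running time.

The closest earlier lower bound that we know is due to Gańczorz [4]. For a wide class of parsing methods followed by zeroth-order coding, he obtains redundancy $\Omega(rn/\log n)$ relative to the empirical entropy of order $r$. This corresponds to $s=2^r$ and has the order of magnitude of Theorem 2, but it gives nothing for memoryless sources. The multilevel pattern matching code [7] has an $O(n/\log n)$ upper bound, and the average redundancy of LZ78 on memoryless sources has that order [9]. The special role of the integers $2^j+j$ is known from work on the size of ROBDD's [5], [8], [14]. Our classes of strings are analogous to Seroussi's universal types [12]. Other borrowed tools are credited where they are used.

## 2 Degree Profiles of Data Strings

Let $x\in S_n$, and let $L$ range over $1,2,4,\dots,n$. The *$L$-blocks* of $x$ are the pieces in its partition into substrings of length $L$. Let $V_L$ be the set of distinct $L$-blocks, and let $D_L=|V_L|$. Joining each block to its two halves gives the quasi-reduced diagram of $x$. Bypassing the *squares*, that is, the blocks of the form $vv$, gives the ROBDD.

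*Definition 1.* For $L<n$ and $v\in V_L$, let $a(v)$ be the number of nonsquares in $V_{2L}$ having $v$ as a half. Let $b(v)$ be $1$ if $vv\in V_{2L}$, and $0$ otherwise. The in-degree of $v$ is $d(v)=a(v)+2b(v)$, and
$$E_L:=\sum_{v\in V_L}d(v)=2D_{2L}\le n/L .$$

*Definition 2.* The *profile* of $x$ is the list, for $L<n$, of the multisets $\{(a(v),b(v)):v\in V_L\}$. We write $x\sim y$ if $x$ and $y$ have the same profile, and we let $N(x)$ be the number of such $y$. All of them belong to $S_n$.

*Example 1.* The strings $0001\,0110\,0001\,1011$ and $0011\,0110\,0011\,1001$ have the same profile. The second arises from the first by exchanging the right halves of the vertices $0001$ and $1011$. They contain seven and eight ones, so a memoryless source can give them different probabilities.

*Notation.* Let $\Gamma_L$ be the number of distinct orderings of the multiset $\{d(v):v\in V_L\}$. Each ordering is a composition of $E_L$ into $D_L$ parts. This and the multinomial theorem give
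$$\Gamma_L\le\binom{E_L}{D_L},\qquad \Gamma_L\le\prod_{v\in V_L}\frac1{q(d(v))}\tag{1}$$
for any positive numbers $q(1),q(2),\dots$ with sum at most one.

The *pairs* of a sequence $w_1,w_2,\dots$ are $w_1w_2,\ w_3w_4,\dots$. Let $\bar N_L$ count the sequences over $V_L$ in which each $v$ occurs $d(v)$ times and the pairs are distinct. Put $N_L=\bar N_L\Gamma_L/D_L!$.

**Lemma 1.** $N(x)\le2\prod_{L<n}N_L$.

*Proof.* Given $y\sim x$, list its distinct $2L$-blocks in order of first appearance and bisect each of them. Partition the $E_L$ resulting positions according to equality of their entries. (This is the pattern of the sequence, in the sense of [11].) These partitions and the first bit of $y$ determine $y$. Each partition has class sizes $\{d(v)\}$, and so is induced by exactly $D_L!/\Gamma_L$ of the sequences counted by $\bar N_L$. ∎

Call a sequence *simple* if its pairs are distinct nonsquares. The next lemma is an instance of the switching method [10].

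**Lemma 2.** *Let a multiset of even size $m$ have all multiplicities at most $\Delta$, where $8\Delta(\Delta+1)\le m$. Then a fraction at least $e^{-3\Delta(\Delta+1)}$ of its arrangements are simple.*

*Proof.* Let $\alpha_r$ count the arrangements having exactly $m/2-r$ distinct nonsquare pairs, and put $K=2\Delta(\Delta+1)$. In such an arrangement, choose a pair $vw$ which is a square or occurs more than once. There are at least $r$ choices. Next choose a pair $v'w'$ such that $vw'$ and $v'w$ are nonsquares that do not occur. There are at least $m/2-K\ge m/4$ choices. Exchanging $w$ and $w'$ lowers $r$ by one or two.

To reverse an exchange, we choose the pair $vw'$ in at most $m/2$ ways. We then choose the position of $w$ in at most $\Delta(\Delta+1)$ ways, since either $w=v$ or $vw$ still occurs. Hence $r\alpha_r\le K(\alpha_{r-1}+\alpha_{r-2})$. The coefficients of $\exp(K(z+z^2/2))$ satisfy this recurrence with equality, so $\sum_r\alpha_r\le\alpha_0e^{3K/2}$. ∎

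## 3 Encoding Methods

*Definition 3.* A *degree code* is a prefix code $\psi$ on $S_n$ such that $|\psi(x)|=|\psi(y)|$ whenever $x\sim y$.

*Example 2.* For $i=0,1$, consider the frequencies $f_v=a(v)+b(v)-1$ of those $v\in V_L$ with $b(v)=i$. If $f$ is their sum, put $H_L^i=\sum_vf_v\log(f/f_v)$. The formula for $M_i$ in [6, Section 3] prescribes the lengths
$$|\sigma(x)|=1+\sum_{L<n}\Big(\sum_{v\in V_L}\big(2a(v)+b(v)+1\big)+\lceil H_L^0\rceil+\lceil H_L^1\rceil\Big).\tag{2}$$
Indeed, the sequences called $S_i$ and $\hat S_i$ there have lengths $\sum_v(a(v)+b(v))$ and $\sum_va(v)$. The Type I entries are those with $b(v)=1$, and the numbers $Q_i$ together count each nonroot vertex of the quasi-reduced diagram once.

The lengths (2) depend only on the profile. They are the lengths analyzed in [6], and we use them throughout. Charging for the additional flag bits in Step (a.5) of [6] would alter the additive constant in Theorem 1, but the lengths would still depend only on the profile.

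*Example 3.* Each multiset in a profile has $O(\sqrt n)$ distinct members, because $E_L\le n$. A profile therefore has a fixed-length description of $O(k^2\sqrt n)$ bits. Following it by the rank of $x$ in its class, as in enumerative coding [3], gives a degree code $\sigma^*$ with
$$|\sigma^*(x)|\le\log N(x)+O(k^2\sqrt n).\tag{3}$$

Our lower bounds use a version of Shtarkov's argument [13].

**Lemma 3.** *Every degree code $\psi$ satisfies*
$$2^{\rho_n(\psi,\mu)}\ge\sum_{y\in S_n}\max_{x\sim y}\mu(x)\ge\max_{x\in S_n}N(x)\mu(x).$$

*Proof.* If $x\sim y$, then $\mu(x)\le2^{\rho_n(\psi,\mu)-|\psi(y)|}$. Sum over $y$ and apply Kraft's inequality. ∎

## 4 Performance Bounds for Finite-State Sources

An $s$-state source draws its next bit and next state from a joint distribution depending only on its current state. Let $\mu_j$ be its law when started in state $j$, and put $\nu(w)=\max_j\mu_j(w)$. As in [6], we use the properties
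$$\mu\le\nu\le1,\qquad \nu(vw)\le\nu(v)\nu(w),\qquad \sum_{|w|=L}\nu(w)\le s.$$

Partition $x$ from the top down, bisecting one copy of each $v\in V_L$ and leaving the other $d(v)-1$ copies whole. This shows that
$$\mu(x)\le\prod_{L<n}\prod_{v\in V_L}\nu(v)^{d(v)-1}.\tag{4}$$
Define $F_L=N_L\prod_{v\in V_L}\nu(v)^{d(v)-1}$. Lemma 1 and the multinomial bound on $\bar N_L$ give
$$N(x)\mu(x)\le2\prod_{L<n}F_L,\qquad F_L\le\frac{E_L!}{D_L!}\,\Gamma_L\prod_{v\in V_L}\frac{\nu(v)^{d(v)-1}}{d(v)!}.\tag{5}$$

**Lemma 4.** *Write $E=E_L$ and $D=D_L$. Then:*

**(a)** $F_L\le(s/\theta^2)^{E-D}e^{2\theta E}$ *for $0<\theta\le1$.*

**(b)** $F_L\le\binom ED^2s^{E-D}$.

*Proof.* Put $\lambda_v=\theta E\nu(v)/s$, so that $\sum\lambda_v\le\theta E$. We have $\lambda^{d-1}/d!\le c_de^\lambda$, where $c_1=1$ and
$$c_d=\frac{((d-1)/e)^{d-1}}{d!}\le\frac1{d\sqrt{2\pi(d-1)}}\qquad(d\ge2).$$
Since $\sum_{d\ge2}c_d<1$, we may take $q(d)=c_d\theta^{d-1}/(1+\theta)$ in (1). Using $E!/D!\le E^{E-D}$ in (5), we obtain $F_L\le(s/\theta^2)^{E-D}e^{\theta E}(1+\theta)^D$. This proves (a).

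For (b), use (5), the first bound in (1), and the multinomial inequality
$$(E-D)!\prod_v\frac{\nu(v)^{d(v)-1}}{(d(v)-1)!}\le s^{E-D}.\qquad∎$$

*Definition 4.* For $0<\delta\le1/8$, the source $\mu^\delta$ has as its state the number of ones emitted so far, modulo $s$. It emits a one with probability $1/2-\delta$ in state $0$, and with probability $1/2$ in every other state.

**Lemma 5.** *Given $s$ and $\eta>0$, there are $\delta_0>0$ and $t_0$ with the following property. If $\delta\le\delta_0$, $t\ge t_0$, and $\sqrt t\le\delta^2\ell\le t/20$, then every degree code $\psi$ satisfies*
$$\rho_n(\psi,\mu^\delta)\ge(\log s-\eta)\,n/\ell,$$
*and moreover $\rho_n(\sigma,\mu^\delta)\ge(5+\log s-\eta)\,n/\ell$.*

*Proof.* Write $\mu=\mu^\delta$ and $m=n/\ell=2^{2\ell+1-t}$. Asymptotic estimates refer to $t\to\infty$ and are uniform in $\delta$.

**Step (i): A typical block reveals its starting state.** Run $w\in\{0,1\}^\ell$ through the source from state $j$. Let $Z_j(w)$ be the number of zeros minus the number of ones read in state $0$. With $\theta=\delta\ell/(4s)$, define the disjoint sets
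$$W_j=\{w:\ \theta\le Z_j(w)\le3\delta\ell,\ \ Z_i(w)<\theta\text{ for }i\ne j\},$$
and let $W$ be their union.

Under $\mu_j$, let $T$ be the number of bits emitted in state $0$. One of every $s$ successive ones is emitted there, so $T\ge\ell/(4s)$ with probability $1-o(1)$. The variables $Z_j-2\delta T$ and $Z_i$, $i\ne j$, are martingale sums of variance at most $\ell$. Since $\theta/\sqrt\ell\to\infty$, we get $\mu_j(W_j)=1-o(1)$.

Azuma's inequality under the uniform distribution gives
$$|W|\le s2^\ell e^{-\theta^2/(2\ell)}\le sm2^{-u}e^{-\sqrt t/(32s^2)}.$$
Since $u+t=\ell+1$, it follows that $|W|\log m=o(m)$. Also, for $w\in W_j$,
$$\mu_j(w)\le2^{-\ell}e^{2\delta Z_j(w)}\le p^*:=2^{-\ell}e^{0.3t}.$$
Put $\gamma=(p^*\sqrt m)^{1/2}$, which tends to zero, and $\Delta=\lceil\gamma\sqrt m\rceil$.

**Step (ii): Choice of a string.** Call a sequence of $m$ blocks *valid* if it is simple, no block occurs more than $\Delta$ times, and every block begun in state $j$ lies in $W_j$. After a valid prefix, the first two conditions forbid at most $\Delta+1+m/\Delta$ members of $W_j$. Their total probability is $o(1)$. Thus the valid strings have total probability $2^{-o(m)}$.

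Let $m_j$ count the blocks begun in state $j$, and fix a small $\eta'>0$. For $\delta=0$, the state after $i$ steps tends to uniform as $i\to\infty$. Choose $i$ large and then $\delta_0$ small. Conditionally on all earlier blocks, a block then ends in any given state with probability within $\eta'$ of $1/s$. By Azuma's inequality, the strings having some $|m_j/m-1/s|>2\eta'$ have probability $2^{-\Omega(m)}$, and we discard them.

There are at most $(m+1)^{|W|}=2^{o(m)}$ vectors of block counts. Hence the remaining valid strings with some one count vector $(d_w)$ have total probability $2^{-o(m)}$. Let $x$ be one of them. These strings are equally probable, because each block determines its starting state. There are at most $\prod_jm_j!/\prod_wd_w!$ of them, because a string is determined by the $s$ subsequences of blocks begun in each state. For $\eta'$ small enough, therefore,
$$\mu(x)\frac{m!}{\prod_wd_w!}\ge2^{-o(m)}\frac{m!}{\prod_jm_j!}\ge2^{(\log s-\eta/2)m}.\tag{6}$$

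**Step (iii): Codeword lengths.** All simple rearrangements of the $\ell$-blocks of $x$ have the profile of $x$. Since $\Delta^2=o(m)$, Lemmas 2 and 3 and inequality (6) give the first assertion.

For the second, note that $D_L=n/L$ for $L\ge2\ell$, and that these levels contain no squares. The terms $2a(v)+b(v)+1$ in (2) thus sum to at least $5m-6$. In addition,
$$H_\ell^0\ge\log\frac{(m-D_\ell)!}{\prod_{w\in V_\ell}(d_w-1)!}\ge\log\frac{m!}{\prod_wd_w!}-|W|\log m.$$
Now apply (6). ∎

**Theorem 1.** *For fixed $s$, the lengths (2) satisfy*
$$\rho_n(\sigma,s)=(5+\log s+o(1))\,n/\ell\qquad(u,t\to\infty).$$
*Over all powers of two,*
$$\limsup_{n\to\infty}\ \rho_n(\sigma,s)\frac{\log n}n=10+2\log s.$$
*Fixed sources, independent of $n$, come arbitrarily close to this constant.*

*Proof.* For the first statement let $\ell'=\ell$. For the second, let $\ell'=\ell$ if $u\ge\log\ell$, and $\ell'=\ell/2$ otherwise. In each case $m'=n/\ell'$ satisfies $2^{\ell'}=o(m')$ and $m'\le(2+o(1))n/k$. Since $D_L\le\min(2^L,n/L)$,
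$$\sum_{L\le\ell'}D_L=o(m'),\qquad\sum_{L>\ell'}\frac nL\le m',\qquad\sum_{\ell'\le L<n}\frac L{\ell'}(E_L-D_L)\le m'.\tag{7}$$
The last sum telescopes, because $E_L=2D_{2L}$.

By (7), the terms $2a(v)+b(v)+1$ in (2) sum to at most $5\sum_LD_L\le(5+o(1))m'$. Gibbs' inequality gives
$$H_L^0+H_L^1\le\sum_{v\in V_L}(d(v)-1)\log(s/\nu(v)).$$
By (4) and (7), the sum of these bounds is at most $-\log\mu(x)+(1+o(1))m'\log s$. This proves both upper bounds.

Lemma 5 with $\delta^2\ell=\sqrt t$ gives the first lower bound. For the remaining claims, fix a small $\delta$ and apply Lemma 5 to the lengths with $t=\lceil20\delta^2\ell\rceil$. Along these lengths, $k/\ell\to2-20\delta^2$. ∎

**Theorem 2.** *For fixed $s$, as $u,t\to\infty$,*
$$(\log s-o(1))\frac n\ell\le R_n(s)\le\rho_n(\sigma^*,s)\le\Big(\log s+\frac3{\sqrt s}+o(1)\Big)\frac n\ell.$$
*Over all powers of two,*
$$2\log s\le\limsup_{n\to\infty}R_n(s)\frac{\log n}n\le2\log s+\frac6{\sqrt s}.$$

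*Proof.* The lower bounds follow from Lemma 5 as before. For the upper bounds, choose $\ell'$ as in the preceding proof. Use Lemma 4(a) with $\theta=s^{-1/2}$ for $L>\ell'$, Lemma 4(b) for $L=\ell'$, and Lemma 4(a) with $\theta=1$ for $L<\ell'$. By (7),
$$\prod_{L<n}F_L\le s^{m'}e^{2m'/\sqrt s}\,2^{o(m')}.$$
Since $2\log e<3$, the result follows from (3) and (5). ∎

## 5 Performance Bounds for Memoryless Sources

Let $\mu$ now emit independent bits, each equal to one with probability $p$. Complementation preserves profiles, so we assume $0<p\le1/2$. Let $h=h(p)$ be the binary entropy, and put $\beta=\ln((1-p)/p)$. For $p$ bounded away from zero, $1-h=\Theta(\beta^2)$. The letters $c,C$ denote positive constants which may change from line to line.

The first lower bound exploits the effect seen in Example 1. We duplicate a few blocks of a typical string, and then rewire the diagram so that the duplicated blocks become much more probable.

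**Lemma 6.** *Fix $p_0\in(0,1/4]$, and let $p_0\le p<1/2$. Let $L$ be a power of two such that $M=n/L$ satisfies $|\log M-Lh|\le1$. Put $\tau=\beta\sqrt{Lp(1-p)/2}$. If $\tau$ is sufficiently large, every degree code satisfies*
$$\rho_n(\psi,\mu)\ge cM\tau^{-1/2}.$$
*The constants depend only on $p_0$.*

*Proof.* For $v\in\{0,1\}^{L/2}$, put $\xi(v)=\ln(\sqrt M\mu(v))$, so that $M\mu(vv')=e^{\xi(v)+\xi(v')}$. Under $\mu$, the variable $\xi$ is an affine function of a binomial variable. It has mean in $[-1,1]$, variance $\tau^2$, and lattice span $\beta\le\beta_0:=\ln((1-p_0)/p_0)$. Note that $e^\tau=M^{o(1)}$ and $2^L=M^{O(1)}$. Define
$$A=\{v:|\xi(v)|\le\tau\},\qquad B=\{v:\xi(v)\le-2\tau\},\qquad\epsilon=\tau^{-1/2}.$$
By the de Moivre–Laplace theorem, $\mu(A)\ge1/2$ and $\mu(B)\ge1/50$. Its local form shows that $\xi$ falls in an interval of length $\beta_0$ with probability at most $C/\tau$, and with probability at least $c/\tau$ if the interval lies in $[-\tau,\tau]$.

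A *target* is a nonsquare $vv'\in AA$ with $\epsilon\le M\mu(vv')\le e^{\beta_0}\epsilon$. The blocks of $AA$ in this range have total probability at least $c/\tau$, as one sees by conditioning on $v$ with $|\xi(v)|\le\tau/2$. At most $|A|\le\sqrt Me^\tau$ of them are squares. Since $1/(\tau\epsilon)=\epsilon$, we conclude:

- There are at least $c_1\epsilon M$ targets, for a constant $c_1>0$.
- Each $v\in A$ is a half of at most $C\epsilon M\mu(v)$ targets.

Put $r=\lfloor c_2\epsilon M\rfloor$, where $c_2=\min(c_1/2,1/12800)$.

**Step (i): A typical string.** Let $z$ consist of $M-r$ independent $L$-blocks with law $\mu$. A *single* is a block occurring exactly once in $z$. Call $z$ *good* if the following hold.

1. For each $v\in A$, each of the sets $vB$ and $Bv$ contains at least $M\mu(v)/100$ singles.
2. Each $w\in B$ is the left half of at most $2\sqrt Me^{-2\tau}$ distinct blocks of $z$.
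3. At most half of the targets occur in $z$.
4. At most $r$ members of $AB$ occur more than once.

We claim that $z$ is good with probability at least $1/2$. Replace the block counts by independent Poisson variables with the same means. These means are at most $e^{-\tau}$ on $AB\cup BA$, and at most $e^{\beta_0}\epsilon$ on the targets.

Each quantity above is now a sum of independent indicators. In condition 1 its mean is at least $(1-o(1))M\mu(v)/50$. In conditions 2–4 its mean is at most half the stated threshold. Every threshold exceeds $M^{0.4}$. Chernoff's inequality and a union bound give total failure probability $M^{O(1)}\exp(-cM^{0.4})$. Conditioning the counts to sum to $M-r$ multiplies this by $O(\sqrt M)$, which proves the claim.

**Step (ii): Rewiring.** Fix a good $z$ and $r$ targets absent from it. We modify the set of distinct blocks of $z$, treating these targets in turn. For a target $vv'$, choose an unused single $wv'$ with $w\in B$. Then choose an unused single $vw'$ with $w'\in B$ such that $w'\ne w$ and $ww'$ is outside the current set. Make the replacement
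$$\{wv',\ vw'\}\ \longrightarrow\ \{vv',\ ww'\}.$$

All four blocks are nonsquares, and the multisets of left halves and of right halves are unchanged. A single in $vB$ or $Bv$ is used only for targets having $v$ as a half. Each of these sets therefore retains at least $M\mu(v)/200\ge\sqrt Me^{-\tau}/200$ unused singles. By condition 2, at most $2\sqrt Me^{-2\tau}+1$ values of $w'$ are excluded. Hence the choices can always be made.

Let $P$ be the original set of nonsquare singles, and let $P'$ be the set into which it has been transformed. Then $P'$ contains $r$ targets and is disjoint from the blocks of $z$ outside $P$. It has the same multiset of halves as $P$. In particular,
$$|P'|=|P|,\qquad\prod_{\omega\in P'}\mu(\omega)=\prod_{\omega\in P}\mu(\omega).\tag{8}$$

**Step (iii): Duplication.** By condition 1, there are at least $M/200$ singles in $AB$. Choose $r$ of them, and insert a second copy of each into $z$. The number of ways to choose the blocks and the final positions of the copies is at least
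$$\Big(\frac M{200r}\Big)^r\frac{M!}{(M-r)!}\ge\Big(\frac{M^2}{400r}\Big)^r.$$
The resulting string $y$ lies in $S_n$, since some $L$-block still occurs exactly once.

Take a bijection $P\to P'$ which sends the duplicated blocks to targets. Apply it to the $L$-blocks of $y$, fixing those outside $P$, and call the result $x$. This renaming is injective, so it preserves the profile at lengths $L$ and above. It preserves the squares in $V_L$ and the multiset of halves of the nonsquares, so it also preserves the profile below $L$. Thus $x\sim y$. By (8),
$$\mu(x)\ge\mu(z)(\epsilon/M)^r.$$

Given $y$, the string $z$ and all the insertion choices are determined by the set of inserted positions. Each such position holds a member of $AB$ occurring exactly twice. By condition 4, there are at most $4r$ positions of that kind. So each $y$ arises at most $16^r$ times. Summing over good $z$, Lemma 3 gives
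$$2^{\rho_n(\psi,\mu)}\ge\frac12\,16^{-r}\Big(\frac{M^2}{400r}\Big)^r\Big(\frac\epsilon M\Big)^r=\frac12\Big(\frac{\epsilon M}{6400r}\Big)^r\ge2^{r-1}.\qquad∎$$

The second lower bound covers the lengths at which $u$ or $t$ is small.

**Lemma 7.** *Fix $\Lambda_0>0$. Let $L$ be a sufficiently large power of two, and suppose $n/L=\Lambda2^L$ with $\Lambda_0\le\Lambda\le L$. For $p=1/2-L^{-1/2}$, every degree code satisfies*
$$\rho_n(\psi,\mu)\ge c\,2^L\log(2+\Lambda),$$
*where $c$ depends only on $\Lambda_0$.*

*Proof.* Put $g=\lfloor\Lambda^{1/8}\rfloor$ if $\Lambda$ exceeds a large constant, and $g=2$ otherwise. Each Hamming weight in $[L/2,L/2+\sqrt L]$ belongs to at least $c2^L/\sqrt L$ blocks, each of probability $\Theta(2^{-L})$. We can therefore form at least $c2^L/g$ disjoint groups of $g$ such blocks, with the weights in each group spaced $\lfloor\sqrt L/g\rfloor$ apart. Since $\beta\ge4/\sqrt L$, successive probabilities in a group differ by a factor at least $e^{2/g}$.

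Let $K_w$ count the occurrences of the $L$-block $w$ in $y$. If every member of a group $G$ occurs, permuting their names preserves the profile. In that case let $f_G(y)$ be the logarithm of the ratio of the maximum to the average of $\prod_{w\in G}\mu(\pi w)^{K_w}$, taken over permutations $\pi$ of $G$. Otherwise put $f_G(y)=0$. Summing over the orbits of these renamings in Lemma 3 gives
$$2^{\rho_n(\psi,\mu)}\ge\sum_{y\in S_n}\mu(y)2^{\sum_Gf_G(y)}.$$
We have $f_G\ge0$ and $\mu(S_n)\to1$. By Jensen's inequality, it suffices to show that each $f_G$ is at least $cg\log g$ with probability bounded away from zero.

For bounded $\Lambda$, the two counts are $1$ and $2$ with probability bounded away from zero. On this event $f_G\ge\log(2/(1+e^{-1}))>0$.

For large $\Lambda$, the counts have means $\Theta(\Lambda)$ and variances $O(\Lambda)$, and successive means differ by at least $c\Lambda/g$. With probability $1-O(g^3/\Lambda)$, Chebyshev's inequality shows that the counts are positive, ordered like their means, and separated by at least $c\Lambda/g$. Every nonidentity permutation then has an inversion, and so reduces the product by a factor at least $\exp(c\Lambda/g^2)\ge g!$. On this event $f_G\ge\log(g!/2)$. ∎

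We turn to the matching upper bound. It uses a fact ignored in Lemma 4, namely that distinct vertices have distinct pairs of children.

**Lemma 8.** *Uniformly in $p$ and $x\in S_n$,*
$$\log\big(N(x)\mu(x)\big)\le C\,\frac nk\big[t^{-1/4}+(u+1)2^{-u}\big].$$
*For fixed $p<1/2$, the left side is also at most $C_p\,nk^{-5/4}$.*

*Proof.* Assume $k$ is large. Call a quantity *negligible* if it is at most $Cnk^{-5/4}$. Such terms are absorbed by the asserted bounds, because $t\le k+1$.

Let $J$ be the least power of two such that $Jh>3k/4$ or $J\ge k^{5/4}$. Put $I=J/2$, $M=n/J$, and $D=D_I$. Then
$$J>3k/4,\qquad I<k^{5/4},\qquad Ih\le3k/4,\qquad D\le E_I\le2M.$$
Let $\Pi_L=\prod_{v\in V_L}\mu(v)$. Since the source is memoryless, $\prod_{v\in V_L}\mu(v)^{d(v)-1}=\Pi_{2L}/\Pi_L$. By Lemma 1,
$$N(x)\mu(x)\le2U\,F_IF_J\prod_{2J\le L<n}F_L,\qquad\text{where }U=\Pi_I\prod_{L<I}N_L.\tag{9}$$

In Steps (i) and (iii) we use (1) with $q(1)=1-\epsilon$ and $q(d)=\epsilon/(d(d-1))$ for $d\ge2$, where $0<\epsilon\le1/2$. For this choice,
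$$\frac{\lambda^{d-1}}{d!\,q(d)}\le\begin{cases}e^{2\epsilon},&d=1,\\ \lambda e^\lambda/\epsilon,&d\ge2.\end{cases}\tag{10}$$

**Step (i): The levels $I$ and $J$.** Put $z=E_J\le M$, and $\lambda_w=z\mu(w)$ for $w\in\{0,1\}^J$. We use the generating function bound familiar from counting 0–1 matrices [1].

Let $\alpha_v=\mu(v)+1/M$ for $v\in V_I$. Every set of $D_J$ pairs in which each $v$ occurs $d(v)$ times contributes $z^{D_J}\prod_v\alpha_v^{d(v)}$ to the expansion of $\prod_{v,v'\in V_I}(1+z\alpha_v\alpha_{v'})$. There are $\bar N_I/D_J!$ such sets. Moreover,
$$\prod_v\alpha_v^{d(v)}\ge M^{-D}\prod_v\mu(v)^{d(v)-1},\qquad\prod_{v,v'}(1+z\alpha_v\alpha_{v'})\le e^{4D}\prod_w(1+\lambda_w).$$
The second inequality holds because $z\sum_{v,v'}(\alpha_v\alpha_{v'}-\mu(vv'))\le2D+D^2/M\le4D$. Together with $\Gamma_I\le\binom{2M}D$, these estimates give
$$F_I\le\Big(\frac{CM}D\Big)^{2D}\frac{D_J!}{z^{D_J}}\prod_w(1+\lambda_w).$$

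Multiply by the bound on $F_J$ from (5) and (1). Using $z!\le e\sqrt z\,(z/e)^z$ and $\sum_w\lambda_w=z$, we get
$$F_IF_J\le e\sqrt z\,\Big(\frac{CM}D\Big)^{2D}\prod_we^{-\lambda_w}(1+\lambda_w)\prod_{w\in V_J}\frac{\lambda_w^{d(w)-1}}{d(w)!\,q(d(w))}.$$
A block outside $V_J$ contributes at most $1$ to the two products. By (10), a block of in-degree one contributes at most $e^{2\epsilon}$. Any other block contributes at most $\lambda_w(1+\lambda_w)/\epsilon\le\max(1,2\lambda_w/\epsilon)^2$. Hence
$$\ln(F_IF_J)\le O(k)+2D\ln(CM/D)+2\Psi,\tag{11}$$
where, with $\ln^+$ denoting the positive part of $\ln$,
$$\Psi=\inf_{0<\epsilon\le1/2}\Big\{\epsilon M+\sum_{w\in\{0,1\}^J}\ln^+\frac{2M\mu(w)}\epsilon\Big\}.$$
Taking $\epsilon=1/2$ shows that $\Psi=O(M)$.

**Step (ii): The levels below $I$.** We show that $\log U+2D\log(CM/D)$ is negligible. Put $\kappa=k^{-1/2}$ and $\zeta=p^{1-\kappa}+(1-p)^{1-\kappa}$. Then $\mu'(v)=\mu(v)^{1-\kappa}\zeta^{-|v|}$ is another memoryless source. Applying Lemma 4(a) to it with $\theta=1$ gives
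$$\prod_{v\in V_I}\mu'(v)\prod_{L<I}N_L\le\exp\Big(2\sum_{L<I}E_L\Big).$$
Since $D_L\le\min(2^L,DI/L)$ for $L\le I$, the exponent is $O(\sqrt n+Dk^{1/4})$. The arithmetic–geometric mean inequality gives $\Pi_I\le D^{-D}$. Therefore
$$\log U\le D(I\log\zeta-\kappa\log D)+O(\sqrt n+Dk^{1/4}).$$

If $p\ge1/k$, then $\kappa\ln(1/p)=o(1)$, so $\log\zeta\le(1+o(1))\kappa h$ and $I\log\zeta\le0.8\kappa k$. The last inequality also holds for $p<1/k$, because $\zeta$ increases with $p$ and $Ih(1/k)=o(k)$. Thus
$$\log U\le\kappa D(0.8k-\log D)+O(\sqrt n+Dk^{1/4}).$$

If $D\ge M/k$, the first term is at most $-0.1D\sqrt k$. It then outweighs both $O(Dk^{1/4})$ and $2D\log(CM/D)$. If $D<M/k$, those two terms are $O(Mk^{-3/4})$, and the first term is at most $kn^{0.8}$. The claim follows in both cases.

**Step (iii): The levels above $J$.** If $J\ge k^{5/4}$, then $M$ is negligible. Lemma 4(a) bounds $\sum_{L\ge2J}\log F_L$ by $O(M)$, and $\Psi=O(M)$, so the proof is complete in this case. Assume from now on that $J<k^{5/4}$. Then $Jh>3k/4$, whence $p>1/k$ and $\beta\le\ln k$.

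For $L\ge2J$, put $\epsilon=k^{-1/4}$ and $\lambda_v=(n/L)\mu(v)$. The quantity $\lambda e^\lambda/\epsilon$ is at most $1$ when $\lambda\le\epsilon/2$, and is always at most $e^{2\lambda/\epsilon}$. Using (1), (5), (10), and $E_L!/D_L!\le(n/L)^{E_L-D_L}$, we find
$$\ln F_L\le\frac nL\Big(2\epsilon+\frac2\epsilon\,\mu\{v\in\{0,1\}^L:\lambda_v>\epsilon/2\}\Big).$$
The indicated event implies $-\log\mu(v)<k<2Lh/3$. The variable $-\log\mu(v)$ has mean $Lh$ and variance $O(Lh\beta)$. By Chebyshev's inequality, the event has probability $O((\log k)/k)$. Hence $\ln F_L\le C(n/L)k^{-1/4}$, and the sum over $L\ge2J$ is negligible.

**Step (iv): The quantity $\Psi$.** By (9) and (11), only $\Psi$ remains to be bounded. Let $w$ be a random $J$-block with law $\mu$, and put $Y=\ln(2M\mu(w)/\epsilon)$. The sum in the definition of $\Psi$ equals
$$\frac{2M}\epsilon\,\mathbb E\big[Y^+e^{-Y}\big].$$
For $p<1/2$, the variable $Y$ lies on a lattice of span $\beta$ and has atoms of size $O((Jp)^{-1/2})$. The expectation is therefore $O(Q)$, where $Q=(1+1/\beta)(Jp)^{-1/2}$. Taking $\epsilon=\sqrt Q$ if $Q\le1/4$, and using $\Psi=O(M)$ otherwise, gives
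$$\Psi=O(M\sqrt Q).\tag{12}$$

If $\beta$ is bounded away from zero, (12) is $O(nJ^{-5/4}p^{-1/4})=O(nk^{-5/4}h^{5/4}p^{-1/4})$, which is $O(nk^{-5/4})$. This settles each fixed $p<1/2$, and it settles $p\le1/4$ uniformly.

Let $p>1/4$. Since $J>3k/4$, we have $J\ge\ell$, and $M=O(n/k)$. Put $g=J-\log M$, noting that $g\ge t$ if $J\ge2\ell$. There are three cases.

- If $J=\ell$, then $M=2^{\ell+u}$. Take $\epsilon=2^{-u-1}$. By concavity, the sum defining $\Psi$ is at most $2^\ell\ln(1+2^{u+1}/\epsilon)$. So $\Psi=O(M(u+1)2^{-u})$.
- If $J\ge2\ell$ and $J(1-h)\ge g/2$, then $J\beta^2\ge cg$ and $Q=O(g^{-1/2})$. By (12), $\Psi=O(Mt^{-1/4})$.
- If $J\ge2\ell$ and $J(1-h)<g/2$, then $\log(M\mu(w))$ has mean below $-g/2$ and variance $O(g)$. With $\epsilon=g^{-1/4}/2$, Chebyshev's inequality gives $\Pr(Y>0)=O(1/g)$. Again $\Psi=O(Mt^{-1/4})$. ∎

The three lemmas combine to give the exact order.

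**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all large $n=2^k$,*
$$c\,\frac n{\log n}\big[t^{-1/4}+(u+1)2^{-u}\big]\le R_n(1)\le\rho_n(\sigma^*,1)\le C\,\frac n{\log n}\big[t^{-1/4}+(u+1)2^{-u}\big].$$
*For each fixed memoryless source $\mu$ with $p\notin\{0,1/2,1\}$, we have $\rho_n(\sigma^*,\mu)\le C_p\,n/(\log n)^{5/4}$. For infinitely many $n$, every degree code $\psi$, even one designed for that source, has $\rho_n(\psi,\mu)\ge c_p\,n/(\log n)^{5/4}$.*

*Proof.* The upper bounds follow from (3) and Lemma 8.

For the term $t^{-1/4}$, take $L=2\ell$, so that $\log(n/L)=L-t$. If $t$ exceeds a large constant, choose $p<1/2$ with $h(p)=1-t/L$. Then $p\ge0.1$ and $\tau^2=\Theta(t)$, so Lemma 6 gives the required bound. For bounded $t$, use Lemma 7 with $\Lambda=2^{-t}$.

For the term $(u+1)2^{-u}$ with $u\le\log\ell$, use Lemma 7 with $L=\ell$ and $\Lambda=2^u$. For $u>\log\ell$, this term is $O((\log\ell)/\ell)=O(t^{-1/4})$.

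Finally, fix $p\in(0,1/2)$, which suffices by symmetry. For each large power of two $L$, put $n=L2^{\lceil Lh\rceil}$. Then $L$ and $\tau^2$ are both of order $\log n$, and Lemma 6 gives the last assertion. ∎
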